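# Can Gaussian Sketching Precondition a Landscape Without Learning It?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient sketching methods observe one directional derivative at a time. When the curvature is large in $k$ unknown directions of $\mathbb R^d$, a preconditioner for those directions consists of $kd$ numbers. We show that its effect can be obtained without learning it, under an arbitrary convex regularizer. Every bilinear saddle-point problem with an unknown $k\times d$ matrix, over arbitrary convex sets, can be solved to accuracy $\varepsilon$ with $(d+k^2)^{1+o(1)}\operatorname{polylog}(1/\varepsilon)$ scalar queries. The same number of directional derivatives minimizes a quadratic with $k$ outlying eigenvalues plus any convex regularizer, with only polylogarithmic dependence on the condition number. The dependence on $d$ and $k$ is optimal up to the $o(1)$. For non-quadratic functions we obtain $\tilde O(d+k^2\sqrt d)$ queries, which is optimal up to logarithms for $k\le d^{1/4}$.

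## 1. Introduction

We study the composite problem

$$\min_{x\in\mathbb R^d}F(x)=f(x)+\varphi(x).\tag{1}$$

The function $f$ is $\mu$-strongly convex and smooth with respect to an unknown matrix $\mathbf M$. It is observed through sketches $\langle u,\nabla f(x)\rangle$. The regularizer $\varphi$ is known and convex, and may be non-separable. Write $L=\|\mathbf M\|$ and $\kappa=L/\mu$.

Wang et al. (2024) asked whether Gaussian sketches can replace knowledge of $\mathbf M$. Their method GSGD needs $\tilde O(\operatorname{tr}(\mathbf M)/\mu)$ sketches when $\varphi=0$, which matches importance sampling, and $\tilde O(d\kappa)$ for general $\varphi$.

Knowledge of $\mathbf M$ allows much more than importance sampling. Suppose that $\mathbf M-\mu I$ has rank $k$, as in the elastic net with $k$ samples. A method that knows $\mathbf M$ can precondition, and then $\kappa$ enters only through logarithms. Learning $\mathbf M$, however, means learning about $kd$ numbers. This leads to our question: *can sketching converge as if the landscape were preconditioned, for every regularizer, with far fewer than $kd$ queries?*

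We show that it can, and that the right count for quadratics is $d+k^2$. For example, if $k=\sqrt d$ and $\kappa=d^2$, then $kd$, $d\sqrt\kappa$ and $\operatorname{tr}(\mathbf M^{1/2})/\sqrt\mu$ are all at least $d^{3/2}$. Our bound is $d^{1+o(1)}$, almost the price of one gradient.

### 1.1. Literature Review

SEGA and its accelerated variants handle non-separable regularizers by variance reduction (Hanzely et al., 2018; 2020). For $\varphi=0$, Yue et al. (2023) report the rate $\operatorname{tr}(\mathbf M^{1/2})/\sqrt\mu$ on quadratics, and Omiya et al. (2026) accelerate subspace methods under matrix smoothness. All these bounds are polynomial in the largest eigenvalue. Cosson et al. (2022) and Liu et al. (2023) learn the large directions from about $k$ full gradients, which is $kd$ scalars.

The cost $kd$ has been avoided in special geometries. Dual random projection (Zhang et al., 2013) uses a Euclidean regularizer. Dereziński and Sidford (2025) solve linear systems with $k$ outliers by recursive sketched preconditioning, and our Lemma 4.3 adapts their recursion. The $\tilde O(dk+k^3)$-time linear programming algorithm of van den Brand et al. (2020) has a bound of the same shape as ours, and relies on the coordinate structure of the orthant. Random embeddings solve unconstrained low-dimensional problems, but may miss the solution under constraints (Cartis et al., 2023). We know of no earlier bound additive in $d$ and $k$ for high-accuracy optimization over arbitrary convex sets.

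We use the query model of Rashtchian et al. (2020), the entropic barrier of Bubeck and Eldan (2015), and geometric estimates of Eldan (2013), Klartag (2023), and Bizeul and Klartag (2025). The lower bounds follow from Dorn et al. (2026).

Our contributions are the following.

- We solve $k\times d$ bilinear saddle-point problems over arbitrary convex sets with a nearly optimal number of scalar queries (Theorem 4.6).
- We deduce a nearly optimal sketch complexity for (1) with quadratic $f$ and any $\varphi$ (Corollaries 4.8 and 4.10).
- We obtain $\tilde O(d+k^2\sqrt d)$ queries for general smooth $f$ (Theorem 4.9).

## 2. Notation and Assumptions

We write $\|z\|_\Sigma^2=z^\top\Sigma z$, and $\sigma_j$ for the $j$-th largest singular value. The letters $c,C$ denote positive universal constants, $\xi$ is a standard Gaussian vector, and $\tilde O$ hides polylogarithmic factors. The factor $n^{o(1)}$ stands for $\exp(C\sqrt{\log n}\,\log\log n)$. Queries are exact. We count only queries, and computation with known objects is free.

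**Assumption 2.1.** For all $x,z$,
$$\tfrac\mu2\|x-z\|^2\le f(x)-f(z)-\langle\nabla f(z),x-z\rangle\le\tfrac12\|x-z\|_{\mathbf M}^2 .$$
The matrix $\mathbf M$ has eigenvalues $L=\lambda_1\ge\dots\ge\lambda_d$. The function $\varphi$ is proper, closed and convex. We know $\varphi,\mu,L$, a point $x_0$, and a bound $\Delta\ge F(x_0)-\min F$.

Our main theorem concerns the problem

$$\min_{x\in X}\max_{y\in Y}\ \varphi(x)+y^\top Ax-h(y).\tag{2}$$

**Assumption 2.2.** The compact convex sets $X\subset\mathbb R^d$, $Y\subset\mathbb R^k$ and the closed convex functions $\varphi,h$ are known. Each of the three terms in (2) has absolute value at most $1$ on $X\times Y$. The matrix $A$ is unknown. A *bilinear query* returns $y^\top Ax$ for chosen $y\in\mathbb R^k$ and $x\in\mathbb R^d$.

## 3. The Implicitly Preconditioned Sketching Algorithm

### 3.1. Algorithm Description

Appendix C.1 reduces (2) to the following task. The sets $X,Y$ are convex bodies, $d\ge k^2$, and $u(x,y)=y^\top Ax-v$ with $|y^\top Ax|\le1$ and $|v|\le1$. Some $x^*\in X$ has $\max_Yu(x^*,\cdot)\le0$. We must find $p\in X$ with $\max_Yu(p,\cdot)\le\varepsilon$.

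Fix a small universal constant $r$. By padding, assume that $d$ is large in terms of $r$. Set

$$\ell=\log\tfrac d\varepsilon,\quad \gamma=\ell^{-2},\quad m=\lceil k\ell^3\rceil,\quad H=\sqrt d\,\ell^2,\quad T=\lceil\sqrt d\,\ell^3\rceil,\quad K=\lceil\sqrt d\,\ell^7\rceil .$$

**The mirror point.** Let $\Psi(\theta)=\log\big(\frac1{\operatorname{vol}X}\int_Xe^{\langle\theta,z\rangle}dz\big)$. The measure on $X$ with density proportional to $e^{\langle\theta,z\rangle}$ has mean $x(\theta)=\nabla\Psi(\theta)$ and covariance $\Sigma(\theta)=\nabla^2\Psi(\theta)$.

**The known subspace.** The algorithm keeps a subspace $V$ on which it knows $A$. Adding a vector costs $k$ queries. Whenever $V$ changes, it computes $\min_{p\in X\cap V}\max_Yu(p,\cdot)$, and **stops** with a minimizer if this value is at most $\varepsilon$. Put
$$Y_V=\{y\in Y:\ u(p,y)\ge\varepsilon/2\text{ for all }p\in X\cap V\}.$$

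**The soft value.** The algorithm also keeps a scale $b$ and a set $Y'\supseteq Y_V$, which is occasionally reset to $Y_V$. Define
$$\Lambda(p)=\log\Big(\frac1{\operatorname{vol}Y}\int_{Y'}e^{b\,u(p,y)}dy\Big).$$
Let $\bar y$ and $\Gamma$ be the mean and covariance of the corresponding tilted measure on $Y'$. Then $\nabla\Lambda(p)=bA^\top\bar y$ and $\nabla^2\Lambda(p)=b^2A^\top\Gamma A$. For $p\in V$, the quantities $\Lambda(p),\bar y,\Gamma$ are known without further queries.

We use the following cone and its self-concordant barrier:
$$\mathcal K=\{\omega=(\beta,w)\in\mathbb R\times\mathbb R^m:\ \beta>0,\ \|w\|<1-\beta\},\qquad\chi(\omega)=-\log\big((1-\beta)^2-\|w\|^2\big)-\log\beta .$$
Let $a_d=\mathbb E[|\xi_1|/\|\xi\|]=\Theta(d^{-1/2})$.

**Algorithm 1.** Start with $\theta=0$, $p=x(0)$, $b=1$ and $V=\operatorname{span}\{p\}$. Perform at most $T$ rounds of the following steps.

1. Put $x=x(\theta)$ and $\Sigma=\Sigma(\theta)$. Add $x$ to $V$ and reset $Y'$. While $\Lambda(p)\le H$, double $b$.
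2. Draw $S=\Sigma^{1/2}\Xi/\sqrt m$, where $\Xi$ is a standard Gaussian $d\times m$ matrix. Define
$$p(\omega)=\beta p+(1-\beta)x+rSw,\qquad\psi(\omega)=\Lambda(p(\omega))+\chi(\omega).$$
Run Algorithm 2 from $\omega_0=(1-\frac1{4b},0)$, and let $\omega$ be its output. Put $p^+=p(\omega)$ and $a=\nabla\Lambda(p^+)$.
3. Let $(\hat\beta,\hat w)$ minimize $\langle a,p(\cdot)\rangle+\chi$. Put $s=r(\|\hat w\|+r)$. Repeat $N=\lceil s/(\gamma a_d)\rceil$ times, with fresh $\xi$ and one query each time,
$$\theta\leftarrow\theta-\gamma\operatorname{sign}\langle a,\Sigma^{1/2}\xi\rangle\,\Sigma^{-1/2}\xi/\|\xi\|.\tag{3}$$
Then set $p\leftarrow p^+$.

**Algorithm 2.** Let $E=[\,p-x,\ rS\,]$, and repeat the following steps.

1. Put $D=(\nabla^2\chi(\omega))^{-1/2}$ and compute $\tilde g=D\nabla\psi(\omega)$. If $\|\tilde g\|\le r$, return $\omega$.
2. Put $B=b\,\Gamma^{1/2}AED$, with $\Gamma$ taken at $p(\omega)$. Compute $q$ by Lemma 4.3 and test whether
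$$\|(I+B^\top B)q+\tilde g\|\le\|q\|/10\quad\text{and}\quad\|\tilde g\|\le3K^2\|q\|.\tag{4}$$
3. If (4) holds, add $EDq$ to $V$ and minimize $\psi$ along the direction $Dq$.
4. Otherwise, *cut*. Draw an independent copy $S'$ of $S$ and put $\hat Z=b\,\Gamma^{1/2}AS'$. For $J=1,2,4,\ldots\le k$, let $U$ be an orthonormal basis of the range of $(\hat Z^\top\hat Z)^{\lceil C\ell\rceil}\Omega$, where $\Omega$ is a Gaussian $m\times J$ matrix. At the first $J$ with $\sigma_J(\hat ZU)\ge K/(8J)$, add the columns of $S'U$ to $V$ and reset $Y'$.

The vector $a$ and the matrices $B,\hat Z$ are never formed. A product of $B$, $\hat Z$ or their transposes with a vector costs $O(m)$ queries.

### 3.2. Gaussian Sketching View

Update (3) is mirror descent driven by Gaussian sketches whose covariance is adapted to $X$. It needs $\tilde O(\sqrt d)$ rounds of $\tilde O(\sqrt d)$ sketches. Step 2 acts as the preconditioner: it corrects the point at which the gradient is taken.

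The difficulty is that the Newton matrix changes between rounds, and reading it costs about $k^2$ queries per round. We avoid this by a dichotomy. If its singular values decay like $K/j$, the Newton system can be solved with about $K$ queries. If they do not, then for some $J$ there are $J$ new sketched directions that rule out all but an $e^{-J}$ fraction of the dual candidates. The total of these $J$ over the whole run is only $\tilde O(\sqrt d)$.

## 4. Main Theoretical Results

Let $\Pi$ be the orthogonal projector onto the row space of $A\Sigma(\theta)^{1/2}$. We measure the part of a displacement that $A$ can see by
$$|z|_\theta=\|\Pi\Sigma(\theta)^{-1/2}z\|=\min\{\|z'\|_{\Sigma(\theta)^{-1}}:Az'=Az\}.$$
Let $\|\cdot\|_{X-p}$ be the gauge of $X-p$, and put $W_\theta(p)=\mathbb E\|\Sigma(\theta)^{1/2}\xi\|_{X-p}$.

"With high probability" (w.h.p.) means with probability at least $1-K^{-4}$, conditionally on the past. The constants in $O(r)$ and $O(r^2)$ do not depend on $r$.

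The first two lemmas control the mirror point.

**Lemma 4.1** (Bizeul and Klartag, 2025). *For every $\theta$, we have $W_\theta(x(\theta))\le W:=C\ell$.*

**Lemma 4.2.** *Let $a\ne0$ lie in the row space of $A$, and let $0<s\le2r$. Let $\theta_0=\theta,\theta_1,\dots,\theta_N$ follow (3). W.h.p., for all $i\le N$,*
$$(1-O(r))\Sigma\preceq\Sigma(\theta_i)\preceq(1+O(r))\Sigma,\qquad|x(\theta_i)-x|_\theta\le1,$$
*and $\big|x(\theta_N)-x+s\,\Sigma a/\|a\|_\Sigma\big|_\theta=O(r^2)$.*

The next two lemmas give the dichotomy.

**Lemma 4.3.** *Let $B$ have at most $K$ rows and columns. There is a procedure that uses $K^{1+o(1)}$ bilinear queries to $B$ and returns a vector $q$. If $\sigma_j(B)\le K/j$ for all $j$, then (4) holds w.h.p.*

**Lemma 4.4.** *Consider a cut at a point $z\in X\cap V$ with $\Lambda(z)\le\sqrt d\,\ell^5$ and $W_\theta(z)\le12W$. Suppose that $\sigma_j(b\,\Gamma^{1/2}A\Sigma^{1/2})>K/j$ for some $j$. W.h.p. the cut finds some $J$, uses $O(Jm\ell)$ queries, and lowers $\Lambda(z)$ by at least $J$.*

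**Lemma 4.5.** *Suppose that a round starts with $|p-x|_\theta\le r/20$ and $W_\theta(p)\le6W$. Let $\rho$ be $\Lambda(p)$ before Step 2 minus $\Lambda(p^+)$ after it. There is $\ell_1=C\ell$ such that the following hold w.h.p.*

*(a) For all $\omega\in\mathcal K$, we have $p(\omega)\in X$, $|p(\omega)-x|_\theta\le1$ and $W_\theta(p(\omega))\le12W$.*

*(b) We have $\psi(\omega_0)\le\Lambda(p)+\ell_1$, $\rho\ge-\ell_1$ and $s/\|a\|_\Sigma\ge r^2/(2\max\{6,40\rho\})$.*

*(c) The next round starts with the same two properties.*

These lemmas yield the main theorem.

**Theorem 4.6.** *Let Assumption 2.2 hold and $\varepsilon,\delta\in(0,1/2)$. A randomized algorithm finds an $\varepsilon$-optimal $x\in X$ for (2), with probability at least $1-\delta$, using*
$$(d+k^2)^{1+o(1)}\operatorname{polylog}\frac1{\varepsilon\delta}$$
*bilinear queries.*

*Remark 4.7.* No condition is placed on the singular values of $A$ or on the shapes of $X$ and $Y$. The theorem therefore covers matrix games, and the minimization of $g(Ax)+\varphi(x)$ for any known convex Lipschitz loss $g$, under the normalization of Assumption 2.2.

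Both terms are needed for $k\le d$. Minimizing an unknown linear form over a ball takes $\Omega(d)$ queries. Finding both strategies of a $k\times k$ game to accuracy $c/k^2$ takes $\Omega(k^2)$ queries (Dorn et al., 2026, Theorem 5.1), and two runs of an algorithm for (2) find both.

We now return to (1) and its sketching oracle.

**Corollary 4.8.** *Let Assumption 2.1 hold with $f$ quadratic. Given $k\ge1$ and $\tau\ge\sum_{i>k}(\lambda_i-\mu)$, one can find $x$ with $F(x)-\min F\le\varepsilon\Delta$, with probability at least $1-\delta$, using*
$$(d+k^2)^{1+o(1)}\sqrt{1+\frac{\tau}{k\mu}}\ \operatorname{polylog}\frac\kappa{\varepsilon\delta}$$
*directional derivatives. If $\operatorname{rank}(\mathbf M-\mu I)\le k$, one may take $\tau=0$.*

For non-quadratic $f$ we keep Algorithm 1 and replace Algorithm 2.

**Theorem 4.9.** *Let Assumption 2.1 hold with $\operatorname{rank}(\mathbf M-\mu I)\le k\le\sqrt d$. One can find $x$ with $F(x)-\min F\le\varepsilon\Delta$, with probability at least $1-\delta$, using $(d+k^2\sqrt d)\operatorname{polylog}\frac{d\kappa}{\varepsilon\delta}$ values and directional derivatives of $f$.*

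**Corollary 4.10.** *Let $\mathbf M$ have $k$ eigenvalues equal to $L\ge k^2\mu$ and the rest equal to $\mu$. Let $\varepsilon\le1/(16\kappa)$ and $\delta\le1/3$. Every randomized algorithm with the above guarantee needs $\Omega(d+k^2)$ values and directional derivatives, even if $f$ is quadratic, $\varphi=0$ and $\mathbf M$ is known.*

*Remark 4.11.* For these quadratics, hiding $\mathbf M$ and adding an arbitrary regularizer together cost only a subpolynomial factor and logarithms. For general $f$ they cost only logarithms when $k\le d^{1/4}$.

## 5. Conclusion and Future Work

Gaussian sketching can remove $k$ large eigenvalues under any convex regularizer, at a cost that is additive in $d$ and $k^2$ for quadratics. Our results concern exact queries only. The algorithm uses moments of log-concave measures, and we claim no bound on its running time.

For non-quadratic $f$, a gap remains between $d+k^2$ and $d+k^2\sqrt d$, and we have not treated a tail of eigenvalues above $\mu$. Removing the $o(1)$, which comes only from Lemma 4.3, is also open.

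## A. Several Useful Lemmas

The following facts are known.

**Lemma A.1.** *Let $Z$ be a centered log-concave vector in $\mathbb R^n$, $n\le d$, with covariance $\Sigma\succ0$.*

*(a) Its log-Laplace transform is self-concordant (Bubeck and Eldan, 2015).*

*(b) For smooth $G$, $\operatorname{Var}G(Z)\le C\ell\|\Sigma\|\,\mathbb E\|\nabla G(Z)\|^2$. The density of $Z$ is at most $(C\ell)^{n/2}(\det\Sigma)^{-1/2}$ (Klartag, 2023).*

*(c) Its support contains $\{z:\|z\|_{\Sigma^{-1}}\le1\}$, and $\mathbb E\langle v,Z\rangle^4\le C\|v\|_\Sigma^4$.*

Suppose that $\Sigma\preceq3I$ and $\|v\|=1$, and put $T_v=\mathbb E\langle v,Z\rangle ZZ^\top$. Then

$$\|T_v\|\le C,\qquad\|T_v\|_F^2\le C\ell,\qquad\operatorname{Var}\|Z\|^2\le Cd\ell.\tag{5}$$

The first bound follows from (c) and the third from (b). For the second, apply Cauchy–Schwarz and (b) to $\|T_v\|_F^2=\operatorname{Cov}(\langle v,Z\rangle,Z^\top T_vZ)$, as in Eldan (2013).

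**Lemma A.2.** *Let $\Xi$ be a standard Gaussian matrix with $n$ columns.*

*(a) (Chevet–Gordon.) For a bounded set $\mathcal T$, with probability at least $1-e^{-n/2}$,*
$$\sup_{z\in\mathcal T}\|\Xi^\top z\|\le\mathbb E\sup_{z\in\mathcal T}\langle z,\xi\rangle+2\sqrt n\sup_{z\in\mathcal T}\|z\|.$$

*(b) (Koltchinskii and Lounici, 2017.) If $\|Q\|\le1$, $0<\vartheta<1$ and $n\ge C\|Q\|_F^2/\vartheta^2$, then $\|Q^\top(\Xi\Xi^\top/n-I)Q\|\le\vartheta$ with probability at least $1-2e^{-c\vartheta^2n}$.*

**Lemma A.3** (Tropp, 2011). *Consider a matrix martingale that starts at zero and has dimensions at most $d$. Suppose its increments have norm at most $R$, and both predictable quadratic variations have norm at most $\sigma^2$. With probability at least $1-e^{-6\ell}$, its norm never exceeds $C(\sigma\sqrt\ell+R\ell)$. The same holds for continuous martingales with $R=0$.*

**Lemma A.4** (Nesterov, 2004, §4.1). *Let $\psi$ be self-concordant, with local norm $\|\cdot\|_\omega$ and Newton decrement $\lambda$ at $\omega$. If $\|z\|_\omega\le1/2$, then $\psi(\omega+z)\le\psi(\omega)+\langle\nabla\psi(\omega),z\rangle+\|z\|_\omega^2$, and the Hessian changes by a factor $1\pm O(\|z\|_\omega)$. If $\lambda\le1/2$, then $c\lambda^2\le\psi(\omega)-\min\psi\le\lambda^2$, and the minimizer is within local distance $2\lambda$.*

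## B. Proof of Important Lemmas

### B.1. Proof of Lemma 4.1

We recall the argument. Normalize $x(\theta)=0$ and $\Sigma(\theta)=I$. Run stochastic localization (Eldan, 2013), driven by a Brownian motion $\mathcal B_t$. The localized measures are log-concave and supported in $X$. Their means $z_t\in X$ and covariances $\Sigma_t$ satisfy
$$dz_t=\Sigma_t\,d\mathcal B_t,\qquad d\Sigma_t=\sum_iT_{e_i}\,d\mathcal B_{t,i}-\Sigma_t^2\,dt.$$

Let $\tau$ be the first time that $\|\Sigma_t-I\|=1/2$. Before $\tau$, (5) gives $v^\top(\sum_iT_{e_i}^2)v=\|T_v\|_F^2\le C\ell$ for unit $v$. Hence Lemma A.3 gives $\mathbb P(\tau<t)\le e^{-6\ell}$ for $t=c/\ell^2$.

The martingale $z_{t\wedge\tau}+\mathcal B_t-\mathcal B_{t\wedge\tau}$ has diffusion matrix at least $I/2$. It therefore dominates $\mathcal B_t/2$ in convex order, by Itô's formula for the heat extension of a convex function. Since $X$ contains the unit ball,
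$$\tfrac12\sqrt t\ \mathbb E\|\xi\|_X\le1+e^{-6\ell}\sqrt{dt}\le2.\qquad\square$$

### B.2. Proof of Lemma 4.2

Choose coordinates with $\Sigma=I$. Put $e=a/\|a\|$, $x_i=x(\theta_i)$ and $\Sigma_i=\Sigma(\theta_i)$. Stop at the first $i$ with $\|\Sigma_i-I\|>C_1r$ or $\|\Pi(x_i-x)\|>1$. The universal constant $C_1$ is fixed below, and $r$ is small enough that $C_1r\le1/2$. Before stopping, $\Sigma(\cdot)\preceq3I$ on the ball of radius $\gamma$ around $\theta_i$. All suprema below are over this ball.

The step is $\gamma\zeta$, where $\zeta$ has density $1-\operatorname{sign}\langle e,\zeta\rangle$ with respect to the uniform law on the sphere. Let $G$ be a smooth function. Its uniform average over the sphere of radius $\gamma$ differs from $G(\theta_i)$ by at most $\frac{\gamma^2}{2d}\sup|\operatorname{tr}\nabla^2G|$. Pairing $\zeta$ with its reflection in $e^\perp$ shows that the signed part contributes $-\gamma a_d$ times an average of $\partial_eG$ over the ball.

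Derivatives of $\Psi$ are cumulants. For a unit vector $v$, the Laplacians of $\langle v,x(\cdot)\rangle$ and $v^\top\Sigma(\cdot)v$ are
$$\operatorname{Cov}(\langle v,Z\rangle,\|Z\|^2)\quad\text{and}\quad\operatorname{Cov}(\langle v,Z\rangle^2,\|Z\|^2)-2\|\Sigma(\cdot)v\|^2,$$
where $Z$ is the centered tilted vector. Both are $O(\sqrt{d\ell})$ by (5). Hence
$$\|\mathbb E_i[\Sigma_{i+1}-\Sigma_i]\|\le C\gamma a_d+C\gamma^2\sqrt{\ell/d},$$
$$\|\mathbb E_i[x_{i+1}-x_i]+\gamma a_de\|\le\gamma a_d(C_1r+C\gamma)+C\gamma^2\sqrt{\ell/d}.$$

The density of $\zeta$ is at most $2$. So the spherical Poincaré inequality bounds the conditional variance of a vector-valued $G$ by $\frac{2\gamma^2}{d-1}\sup\|\nabla G\|_F^2$. This is at most $C\gamma^2\ell/d$ for $G=\Sigma(\cdot)v$, by (5). It is at most $C\gamma^2k/d$ for $G=\Pi x(\cdot)$, because $\Pi$ has rank at most $k$. The increments of $\Sigma_i$ and $x_i$ have norm $O(\gamma)$.

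We have $N\le C\sqrt d/\gamma$, $k\le\sqrt d$ and $\gamma=\ell^{-2}$. By Lemma A.3, w.h.p. the martingale parts of $\Sigma_i$ and $\Pi x_i$ stay below $C(d^{-1/4}+\ell^{-1/2})\le r^2$. The Laplacian terms sum to at most $C\gamma\sqrt\ell\le r^2$. Also $s\le N\gamma a_d\le s+r^2$.

Thus $\|\Sigma_i-I\|\le Cr$ with $C$ independent of $C_1$, and
$$\|\Pi(x_i-x)+i\gamma a_de\|=O(r^2).$$
Choosing $C_1>C$ shows that the process is not stopped on this event. $\square$

### B.3. Proof of Lemma 4.3

Pad $B$ to a $K\times K$ matrix $B_0$. Put $\varrho=\exp\sqrt{\log K}$, $m_{-1}=K$ and $m_i=\lceil K\varrho^{-i}\rceil$. Let $n\le\sqrt{\log K}$ be the last index with $m_n\ge\varrho$. For $i<n$, let $S_i$ have $m_{i+1}$ rows and independent $N(0,1/m_{i+1})$ entries. Define
$$B_{i+1}=(S_iB_i)^\top,\qquad K_i=4^iK,\qquad\nu_0=1,\qquad\nu_{i+1}=(CK_i/m_{i+1})^2.$$
The matrix $B_i$ has size $m_{i-1}\times m_i$, and a bilinear query to it is one query to $B$.

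We claim that w.h.p. $\sigma_j(B_i)\le K_i/j$ for all $i,j$. Assume this for $i$, and let $j\le m_{i+1}$. After its top $j-1$ singular components are removed, $B_i$ has norm at most $K_i/j$ and squared Frobenius norm at most $2K_i^2/j$. Lemma A.2(a) gives
$$\sigma_j(B_{i+1})\le\frac{\sqrt2K_i}{\sqrt{jm_{i+1}}}+\frac{2K_i}j\le\frac{4K_i}j.$$

Next, $\sum_j\sigma_j(B_i)^2/(\sigma_j(B_i)^2+\nu_{i+1})\le2K_i/\sqrt{\nu_{i+1}}=2m_{i+1}/C$. Apply Lemma A.2(b) with $Q=B_i(\nu_{i+1}I+B_i^\top B_i)^{-1/2}$ and $\vartheta=1/2$. Writing $G_i=\nu_iI+B_i^\top B_i$, we get
$$\tfrac12G_i\preceq\nu_{i+1}I+B_{i+1}B_{i+1}^\top\preceq\tfrac{3\nu_{i+1}}{2\nu_i}G_i.$$
All these events hold together w.h.p., since $\varrho\gg\log K$. The inverse of the middle matrix is
$$\nu_{i+1}^{-1}\big(I-B_{i+1}G_{i+1}^{-1}B_{i+1}^\top\big).\tag{6}$$

We construct symmetric linear operators $P_i$ within a factor $1\pm K^{-5}$ of $G_i^{-1}$. Reading $B_n$ costs $O(\varrho^5)$ queries and gives $P_n$ exactly. Substituting $P_{i+1}$ for $G_{i+1}^{-1}$ in (6) causes a relative error of at most $K^{-5}(1+K_{i+1}^2)\le1/2$. With this preconditioner, $O(\sqrt{\nu_{i+1}/\nu_i}\,\log K)$ Chebyshev iterations define $P_i$.

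One application of $P_0$ makes at most $(C\log K)^{i+1}\sqrt{\nu_{i+1}}$ iterations at level $i$, each with $O(m_{i-1})$ queries. The total is at most $K\varrho^2(C\log K)^{n+1}+O(\varrho^5)=K^{1+o(1)}$. Since $I\preceq G_0\preceq2K^2I$, the vector $q=-P_0\tilde g$ satisfies (4). $\square$

### B.4. Two Properties of the Soft Value

While the algorithm has not stopped, the minimax theorem gives $y^\circ\in Y$ with $u(\cdot,y^\circ)>\varepsilon$ on $X\cap V$. Since $|u|\le2$, the set $Y_V$ contains $(1-\frac\varepsilon8)y^\circ+\frac\varepsilon8Y$. Hence $\operatorname{vol}Y_V\ge(\varepsilon/8)^k\operatorname{vol}Y$.

For $p\in X\cap V$, shrink $Y_V$ by one half towards a maximizer of $u(p,\cdot)$. Using $u\ge0$ on $Y_V$ and $k\log(16/\varepsilon)\le H/4$, we obtain

$$\Lambda(p)\ge\tfrac12\max_{y\in Y_V}b\,u(p,y)-H/4\ge b\varepsilon/4-H/4.\tag{7}$$

Consequently $b\le10H/\varepsilon$ at all times, there are $O(\ell)$ doublings, and $\Lambda(p)\le5H$ just after each of them.

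Let $x^\circ=(1-\frac\varepsilon8)x^*+\frac\varepsilon8x(0)$, so that $u(x^\circ,\cdot)\le\varepsilon/4$ on $Y$. During a round, $u(x,\cdot)\ge\varepsilon/2$ on $Y'$. With $\bar y$ taken at $p^+$, this gives
$$\langle a,x-x^\circ\rangle\ge\tfrac12b\,u(x,\bar y)>0.$$
In particular $a\ne0$. Nonnegativity of relative entropy gives $b\,u(p^+,\bar y)\ge\Lambda(p^+)$. Therefore

$$\langle a,x-x^\circ\rangle\ge\tfrac12\max\{\Lambda(p^+),0\}-\|a\|_\Sigma\,|p^+-x|_\theta.\tag{8}$$

### B.5. Proof of Lemma 4.4

Choose coordinates with $\Sigma=I$, so that $S'=\Xi'/\sqrt m$. By Lemma A.2(b), w.h.p. $\frac14\Pi\preceq\Pi S'S'^\top\Pi\preceq4\Pi$.

**The search succeeds.** Let $J$ be the power of two in $(j/2,j]$. Then $\sigma_J(\hat Z)\ge K/(4J)$. W.h.p., $\|\Omega\|\le3\sqrt m$, and the block of $\Omega$ on the top $J$ right singular vectors has least singular value at least $e^{-7\ell}$.

After $C\ell$ multiplications, every vector in the range thus has at least half of its squared norm on singular values at least $\sigma_J(\hat Z)/\sqrt2$. So $\sigma_J(\hat ZU)\ge K/(8J)$, and the search ends at this $J$ or earlier. From now on $J$ is the value found. The cost is $O(Jm\ell)$.

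**The new section of $X$ is wide.** The pair $(J,U)$ depends on $\Xi'$ only through $\Pi\Xi'$. Condition on $\Pi\Xi'$ and $U$. Then $(I-\Pi)\Xi'U$ has the law of $(I-\Pi)G$ for a standard Gaussian $d\times J$ matrix $G$.

The expectation of a gauge is monotone in the Gaussian covariance. Hence $\mathbb E_\xi\|\Pi S'U\xi\|_{X-z}\le24W$, and the function
$$G\mapsto\mathbb E_\xi\|(I-\Pi)G\xi\|_{X-z}/\sqrt m$$
has mean at most $12W\sqrt{J/m}$. The Lipschitz constant of a gauge is at most $\sqrt{2\pi}$ times its Gaussian mean, so this function is $36W/\sqrt m$-Lipschitz. Gaussian concentration gives, w.h.p.,
$$\mathbb E_\xi\|S'U\xi\|_{X-z}\le72W.$$

**Few dual points survive.** Put $t(y)=b\,(AS'U)^\top y\in\mathbb R^J$. Let $y$ lie in the new set $Y_V$. For each $\xi\ne0$, the point $z+S'U\xi/\|S'U\xi\|_{X-z}$ lies in $X\cap V$, so its payoff against $y$ is nonnegative. Together with (7) this gives
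$$-\langle t(y),\xi\rangle\le b\,u(z,y)\,\|S'U\xi\|_{X-z}\le3\sqrt d\,\ell^5\,\|S'U\xi\|_{X-z}.$$
Thus $t(Y_V)$ has Gaussian mean width at most $C\sqrt d\,\ell^6$. By Urysohn's inequality, its volume is at most $(C\sqrt d\,\ell^6/J)^J$.

Under the tilted measure before the cut, $t(y)$ is log-concave with covariance $(\hat ZU)^\top\hat ZU\succeq(K/8J)^2I$. By Lemma A.1(b), its density is at most $(C\sqrt\ell\,J/K)^J$. The surviving mass is therefore at most
$$(C\sqrt d\,\ell^{6.5}/K)^J\le e^{-J}.$$
The change in $\Lambda(z)$ is the logarithm of this mass. $\square$

### B.6. Proof of Lemma 4.5

Choose coordinates with $\Sigma=I$. By Lemma A.2(b), w.h.p.
$$\|\Pi SS^\top\Pi-\Pi\|\le r.\tag{9}$$
Apply Lemma A.2(a) to the polar of $X-x$. By Lemmas 4.1 and A.1(c), w.h.p. $\|Sw\|_{X-x}\le3\|w\|$ for all $w$.

**(a)** For $r\le1/6$,
$$p(\omega)=\beta p+\tfrac{1-\beta}2\,x+\tfrac{1-\beta}2\Big(x+\frac{2rSw}{1-\beta}\Big)$$
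is a convex combination of points of $X$. If a point $z'$ has weight $t$ in such a combination $z$, then $X-z\supseteq t(X-z')$, so $W_\theta(z)\le W_\theta(z')/t$. Hence $W_\theta(p(\omega))\le12W$ if $\beta\ge1/2$, and $W_\theta(p(\omega))\le4W$ if $\beta\le1/2$. By (9), $|p(\omega)-x|_\theta\le r/20+2r\le1$.

**(b)** Moving from $p$ to $p(\omega_0)$ changes $\Lambda$ by at most $1$, and $\chi(\omega_0)=O(\ell)$. Algorithm 2 never increases $\psi$, and $\chi\ge0$. This gives the first two claims.

Put $h=\langle a,p-x\rangle$ and $g=rS^\top a$. By (9), $\|g\|\ge r\|a\|/2$, and so $|h|\le\|g\|/10$. The Dikin ellipsoids of $\chi$ lie in $\mathcal K$, which has diameter $2$. Hence $\nabla^2\chi\succeq I$.

At the output $\omega=(\beta,w)$, the function $\langle a,p(\cdot)\rangle+\chi$ has Newton decrement $\|\tilde g\|\le r$. By Lemma A.4, $\|\omega-(\hat\beta,\hat w)\|\le2r$. With $\eta=2/((1-\hat\beta)^2-\|\hat w\|^2)$, the optimality conditions read
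$$g=-\eta\hat w,\qquad1/\hat\beta=h+\eta(1-\hat\beta).$$
They imply $1/\hat\beta\ge0.9\,\eta(1-\hat\beta)\ge1.8/(1-\hat\beta)$. So $\hat\beta\le0.36$ and $\beta\le1/2$.

If $\|\hat w\|\le1/4$, then $\eta\le6$. Otherwise, since $\Lambda$ is convex and cuts only lower it,
$$\rho\ge\langle a,p-p^+\rangle=(1-\beta)h-\langle g,w\rangle\ge\|g\|\big(\|\hat w\|-2r-\tfrac1{10}\big)\ge\|g\|/10,$$
and then $\eta\le40\rho$. In both cases $s/\|a\|\ge r^2\|\hat w\|/(2\|g\|)=r^2/(2\eta)$.

**(c)** The vector $\hat w$ is a negative multiple of $S^\top a$. So (9) gives $\Pi(rSw)=-s\,a/\|a\|+O(r^2)$. By Lemma 4.2,
$$|p^+-x(\theta_N)|_\theta\le\beta\,|p-x|_\theta+O(r^2)\le r/40+O(r^2).$$
Passing from $\theta$ to $\theta_N$ multiplies this seminorm and $W_\theta(p^+)\le4W$ by at most $1+O(r)$. Both properties follow for small $r$. $\square$

## C. Proof of Main Theorems

### C.1. Proof of Theorem 4.6

**Reduction.** Parametrize $X$ and $Y$ within their affine hulls. The resulting linear terms are learned with $O(d+k)$ queries and absorbed into $\varphi$ and $h$.

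Replace $X$ by $\{(x,t,\alpha):x\in X,\ \varphi(x)\le t\le C,\ 1\le\alpha\le1+\varepsilon\}$. Replace $Y$ in the same way, using $h$ and variables $t',\alpha'$. These are convex bodies. The bilinear payoff $y^\top Ax+\alpha't-\alpha t'$ represents (2) up to $O(\varepsilon)$, and we rescale it by a constant.

Multiplying $X$ by a cube, with zero columns added to $A$, makes $d$ large and at least $k^2$. Bisection on $v$ then reduces (2) to $O(\ell)$ instances of the task in Section 3.1. Algorithm 1 never returns an incorrect point. It therefore suffices to show that, when $x^*$ exists, it stops within the query budget with probability at least $1/2$. Independent repetitions then give confidence $1-\delta$.

For the analysis, end the run immediately after the first failure of a high-probability event. In Lemma 4.2, this means immediately after the first $\theta_i$ that violates its conclusions. The hypotheses of Lemma 4.5 hold in the first round, where $p=x$, and hence in every round.

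**Number of rounds.** Let $R$ be the number of rounds that reach Step 3. Call such a round *fast* if $\rho\ge\ell_1$, and *slow* otherwise. Let $R_s$ count the slow rounds.

A fast round lowers $\Lambda$ by at least $\ell_1$, and a slow round raises it by at most $\ell_1$. Resets only lower it. By (7), $\Lambda\ge-H/4$, and the doublings add $O(H\ell)$ in total. Hence
$$R\le2R_s+CH.\tag{10}$$

Define the Lyapunov function $\Phi(\theta)=\Psi(\theta)-\langle\theta,x^\circ\rangle$. We have $\Phi(0)=0$. The set $(1-\frac\varepsilon8)x^*+\frac\varepsilon8X$ has centroid $x^\circ$, so Jensen's inequality gives $\Phi\ge-d\log(8/\varepsilon)$.

Each step (3) has mean $-\gamma a_d\,a/\|a\|_\Sigma$. By (8) and Lemmas 4.2 and 4.5(a), each executed step satisfies
$$\mathbb E_i[\Phi(\theta_{i+1})-\Phi(\theta_i)]\le-\gamma a_d\frac{\langle a,x(\theta_i)-x^\circ\rangle}{\|a\|_\Sigma}+2\gamma^2\le-\gamma a_d\frac{\max\{\Lambda(p^+),0\}}{2\|a\|_\Sigma}+2\gamma a_d+2\gamma^2 .$$

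The last two terms sum to at most $\sqrt d$ in a round. In a slow round, $\Lambda(p^+)\ge H/2$, and $s/\|a\|_\Sigma\ge c/\ell$ by Lemma 4.5(b). All $N$ steps are executed with conditional probability at least $1/2$. So the first term contributes at most $-c\sqrt d\,\ell$ in expectation in each slow round. Optional stopping gives
$$c\sqrt d\,\ell\ \mathbb ER_s\le d\log(8/\varepsilon)+\sqrt d\ \mathbb ER.$$
With (10), this yields $\mathbb ER=O(H)$. Therefore $\mathbb P(R=T)=O(1/\ell)$.

**Number of cuts.** By (7) and Lemma 4.5(b), all iterates satisfy $\Lambda\le5H+T\ell_1\le\sqrt d\,\ell^5$. The total decrease of $\psi$ over all runs of Algorithm 2 is $O(T\ell)$.

Since $\|D\|\le1$ and $\|\Pi\Sigma^{-1/2}E\|\le1$, we have $\sigma_j(B)\le\sigma_j(b\,\Gamma^{1/2}A\Sigma^{1/2})$. So when (4) fails, either the event of Lemma 4.3 has failed or Lemma 4.4 applies. The values of $J$ over all cuts therefore sum to $O(T\ell)$.

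**Number of Newton steps.** Suppose that (4) holds. Since $D\nabla^2\psi D=I+B^\top B$, the vector $Dq$ differs from the Newton direction by at most $\|Dq\|_\omega/10$ in the local norm of $\psi$. By Lemma A.4, the line search lowers $\psi$ by at least $c\min\{\lambda^2,1\}$. Hence there are $O(T\ell)$ steps with $\lambda>1/2$.

The second inequality in (4), together with $\|\tilde g\|>r$, gives $\lambda\ge c/K^2$. So at a step with $\lambda\le1/2$, the gap $\psi-\min\psi$ lies in $[c/K^4,1/4]$, and the step shrinks it by a constant factor. There are thus $O(\ell)$ such steps while the function $\psi$ is unchanged. It changes only at cuts and at new rounds. In total, Algorithm 2 makes $O(T\ell^2)$ iterations.

**Total cost.** Fewer than $K^2$ high-probability events are used, so one fails with probability at most $K^{-2}$. Hence the algorithm stops with probability at least $1/2$, after at most
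$$O(T\ell^2)\,K^{1+o(1)}+O(T\ell)\,m\ell+O(T\sqrt d/\gamma)=d^{1+o(1)}\operatorname{polylog}(1/\varepsilon)$$
queries. Here $d$ is the padded dimension, which is $O(d+k^2)$ in the original parameters. $\square$

### C.2. Proof of Theorem 4.9

Translate so that $x_0=0$, and compute $\nabla f(0)$ with $d$ queries. Write
$$F(x)-F(0)=f_0(x)+\tfrac\mu2\|x\|^2+\varphi_0(x),\qquad\varphi_0(x)=\varphi(x)-\varphi(0)+\langle\nabla f(0),x\rangle.\tag{11}$$
The function $f_0$ is convex, and $0\le f_0(x)\le\frac12x^\top(\mathbf M-\mu I)x$. So it is constant along $\ker(\mathbf M-\mu I)$. The minimizer of $F$ lies in the known set
$$\mathcal D=\{x:\|x\|^2\le2\Delta/\mu,\ \varphi_0(x)\le0\},$$
on which all three terms of (11) are $O(\kappa\Delta)$ in absolute value.

Let $X=\{(x,t):x\in\mathcal D,\ \frac\mu2\|x\|^2+\varphi_0(x)\le t\le2\Delta\}$, viewed as a convex body in its span. Let $G(x,t)=(f_0(x)+t)/(C\kappa\Delta)$. Then $|G|\le1$ on $X$, and $G$ depends on $k+1$ linear forms, which play the role of $A$. Replace $\varepsilon$ by $\varepsilon/(C\kappa)$, and pad and bisect as before.

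Run Algorithm 1 without $V$ and $Y'$, using $\Lambda=b(G-v)$. Stop when $G-v\le\varepsilon$ at the initial point or at an output of Step 2. Until then $\Lambda(p)\ge b\varepsilon$, so the stated consequences of (7) hold. By convexity,
$$\langle a,p^+-x^\circ\rangle\ge\Lambda(p^+)-b\varepsilon/4\ge\Lambda(p^+)/2>0,$$
which gives $a\ne0$ and (8).

It remains to replace Algorithm 2. The map $\omega\mapsto\Lambda(p(\omega))$ is $Cb$-smooth, because $\mathcal D$ has squared diameter $O(\Delta/\mu)$. By Lemma A.4 for $\chi$, a step along $-D\tilde g$ lowers $\psi$ by at least $c\min\{\|\tilde g\|^2,1\}/b$. So every $c/b$-approximate minimizer of $\psi$ has $\|\tilde g\|\le r$, for a small enough $c$.

The minimizer lies in the known body $\{\chi\le\chi(\omega_0)+4b\}$, on which $\psi$ has range $O(b+\ell)$. After $n$ gradients, the center-of-gravity method has error at most $(1-1/e)^{n/(m+1)}$ times this range (Bubeck, 2015, Theorem 2.1). Thus $O(m\ell)$ gradients suffice, each costing $O(m)$ queries. We return the better of its output and $\omega_0$.

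Lemma 4.5 and the bound on the number of rounds now apply unchanged. A run costs $O(Tm^2\ell+T\sqrt d/\gamma)=\tilde O(k^2\sqrt d+d)$ queries. $\square$

## D. Proof of Main Corollaries

### D.1. Proof of Corollary 4.8

Use (11) and the set $\mathcal D$, with $f_0(x)=\frac12x^\top Qx$. Two directional derivatives give one bilinear query to $Q$. Put $\nu=\mu+\tau/k$. Since $Q\preceq\mathbf M-\mu I$, we have $\operatorname{tr}\big(Q(Q+\nu I)^{-1}\big)\le2k$.

Let $S$ be a normalized Gaussian matrix with $k'=O(k+\log\frac1\delta)$ rows. By Lemma A.2(b), with probability at least $1-\delta/2$,
$$\nu I+Q^{1/2}S^\top SQ^{1/2}\succeq\tfrac12(\nu I+Q).\tag{12}$$

Read $SQS^\top$ with $O(k'^2)$ queries, and define $A=((SQS^\top)^\dagger)^{1/2}SQ$. A bilinear query to $A$ is one bilinear query to $Q$. Moreover, $A^\top A=Q^{1/2}PQ^{1/2}$, where $P$ projects onto the range of $Q^{1/2}S^\top$. By (12), $\|Q^{1/2}z\|^2\le\nu\|z\|^2$ whenever $Pz=0$. Hence $0\preceq Q-A^\top A\preceq\nu I$.

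On $\mathcal D$, split the objective as
$$\Big[\tfrac12x^\top(Q-A^\top A)x+\tfrac\mu2\|x\|^2\Big]+\Big[\tfrac12\|Ax\|^2+\varphi_0(x)\Big].$$
The first bracket is $\mu$-strongly convex and $\min\{\nu+\mu,L\}$-smooth. Its gradient costs $O(d+k')$ queries.

The accelerated proximal gradient method reaches error $\varepsilon\Delta$ in $O(\sqrt{\nu/\mu}\,\log\frac1\varepsilon)$ iterations, provided each proximal subproblem is solved to error $\varepsilon\Delta/\operatorname{poly}(\kappa)$ (Schmidt et al., 2011, Proposition 4). On $\mathcal D$,
$$\tfrac12\|Ax\|^2=\max_{\|y\|^2\le2\kappa\Delta}\ y^\top Ax-\tfrac12\|y\|^2 .$$
The extrapolated points have norm at most $3\sqrt{2\Delta/\mu}$. So each subproblem has the form (2), with all terms $O(\kappa\Delta)$. Applying Theorem 4.6 to each subproblem and taking a union bound proves the claim. $\square$

### D.2. Proof of Corollary 4.10

Dorn et al. (2026, Corollary 2.4) consider $\mu$-strongly convex, $L$-smooth quadratics on $\mathbb R^n$ whose minimizer has norm at most $R$. They show that reaching error $\mu R^2/32$ with probability $2/3$ requires at least
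$$\max\Big\{\frac{5n}{16},\ \frac{n\min\{n,\sqrt{L/\mu}\}}{4096}\Big\}$$
function values. For a quadratic, two values determine a directional derivative exactly.

Take $x_0=0$ and $\Delta=LR^2/2$, so that $\varepsilon\Delta\le\mu R^2/32$. Place a $k$-dimensional hard instance on the top eigenspace of $\mathbf M$, and use $\frac\mu2\|\cdot\|^2$ on its orthogonal complement. This gives $\Omega(k^2)$. The $d$-dimensional instances with Hessian $\mu I$ are also $\mathbf M$-smooth, and they give $\Omega(d)$. $\square$
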